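# The Breakdown Value of Independent Component Analysis by Robust Distance Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RICA method extracts an independent source by minimizing its distance correlation with the remaining coordinates, after a bounded and redescending map called the bowl transform. We ask how many outliers this criterion can withstand. For $d$ symmetric sources under regularity conditions, and with exact whitening, its breakdown value is of exact order $1/d$. A fraction $C/d$ of outliers, which may lie arbitrarily far away, makes the extracted component nearly uncorrelated with every source. Even spherical Gaussian contamination does this, and it also defeats the joint version of the criterion. We then ask what another transform could achieve. In a broad class of redescending transforms, with images of any dimension, the best possible order is $1/\sqrt d$. It is attained by a radial stretching of the bowl transform that is still bounded, one-to-one, continuous and redescending.

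## 1 Introduction

In independent component analysis (ICA) one observes $X=AS$, where $A$ is an unknown nonsingular matrix and the $d$ components of $S$, the sources, are independent and non-Gaussian. One way to recover the sources is to minimize a measure of dependence. The dCovICA method of Matteson and Tsay (2017) uses the distance covariance of Székely et al. (2007) between a candidate source and the remainder of the data.

Leyder et al. (2024) proved that distance covariance has breakdown value zero, and repaired this by transforming the data first. Leyder et al. (2025) extended the idea to vectors. Their bowl transform is bounded, one-to-one and continuous, and it sends far outliers toward the origin. Their method RICA minimizes the distance correlation of the transformed data. They studied its consistency theoretically and its robustness by simulation. The recent asymptotic theory of dCovICA (Martinoli et al., 2026) also concerns clean data in a fixed dimension. To our knowledge, no breakdown value has been derived for RICA.

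The tables of Leyder et al. (2025) suggest that there is something to explain. With 10% of distant clustered outliers, the Amari error of RICA (times 100) for uniform sources is 2.71, 16.76 and 37.03 in dimensions 2, 4 and 6. The last value is close to that of a random guess, whereas on clean data it is 1.70. For double exponential sources the error stays below 5. Why should outliers that have been mapped to the origin do so much harm, and why should the harm depend on the dimension and on the shape of the sources?

The reason we find is that these outliers have not disappeared. The transformed remainder of a regular point has norm of order $\sqrt d$, so the origin is a very unusual place to be. The remainder therefore reveals which points are outliers, and the criterion rewards a candidate component that does not reveal this too. This effect competes with the true dependence in a mixture of sources, which distance correlation registers only faintly. We obtain the following results.

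1. The breakdown value of RICA is of exact order $1/d$. This is the order of the classical upper bound for monotone M-estimators of scatter (Maronna, 1976), even though the bowl transform redescends.
2. Beyond this level, RICA compares sources with mixtures by an explicit index of their marginal distribution. This gives failure under spherical contamination, also for the joint criterion.
3. No transform in a broad class does better than order $1/\sqrt d$, and a modified bowl transform attains that order.

It is known that distance-based dependence measures weaken in high dimensions (Ramdas et al., 2015; Zhu et al., 2020). Zhang et al. (2023) relate what a kernel measure detects to conditional moments, and Chakraborty and Zhang (2021) show that the energy distance mainly detects means and traces. Our Lemma 3 uses the kind of Taylor expansion found in this literature and in El Karoui (2010). What is new here is the effect on the minimizer under contamination, which requires matching bounds that are uniform over directions, and the optimization over transforms.

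Section 2 fixes the setting and Section 3 describes the transforms. Section 4 states the results and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Whitening and sources

Let $S_1,S_2,\dots$ be independent with variance 1, and let $P$ be the distribution of $S=(S_1,\dots,S_d)^T$. The sources need not be identically distributed. We assume:

**(A1)** The $S_j$ are symmetric about zero, their densities are bounded by a common constant $b$, and $\sup_j \mathbb E|S_j|^r<\infty$ for every $r$.

**(A2)** For some $\kappa>0$, the kurtoses $\kappa_j=\mathbb ES_j^4-3$ are either all at least $\kappa$ or all at most $-\kappa$.

Symmetry is the favorable case for RICA, since its whitening step is not generally valid for skewed sources (Nordhausen and Tyler, 2015).

We take the whitening to be exact, so that outliers act only through the dependence measure. The clean whitened data are then a rotation of $S$. The criterion is orthogonally equivariant, so we may take this rotation to be the identity. The contaminated distribution is
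$$P_\varepsilon=(1-\varepsilon)P+\varepsilon H .$$

### 2.2 Distance correlation and the bowl transform

With primes denoting independent copies, put
$$\operatorname{dCov}(X,W)=\mathbb E\|X-X'\|\|W-W'\|+\mathbb E\|X-X'\|\,\mathbb E\|W-W'\|-2\,\mathbb E\|X-X'\|\|W-W''\| .$$
Further, $\operatorname{dStd}(X)=\operatorname{dCov}(X,X)^{1/2}$ and $\operatorname{dCor}(X,W)=\operatorname{dCov}(X,W)/(\operatorname{dStd}(X)\operatorname{dStd}(W))$. The energy distance between the laws of independent $X$ and $Z$ is
$$\mathcal E(X,Z)=2\,\mathbb E\|X-Z\|-\mathbb E\|X-X'\|-\mathbb E\|Z-Z'\|.$$

The bowl transform $\psi:\mathbb R^p\to\mathbb R^{p+1}$ can be written as
$$\psi(x)=\big(g(r)\,x,\ h(r)\big),\qquad r=\|x\|/q_p,$$
where $g(r)=10\tanh^2(r)(1-\tanh r)^2$, $h(r)=g(r)\tanh^4(r)$ and $q_p^2=\chi^2_{0.9975,p}$. Note that $q_p^2/p\to1$.

We will need the profile $\rho(r)=rg(r)$, with $\rho(\infty)=0$. Its logarithmic derivative $1/r+2\coth r-4\tanh r-2$ is decreasing, and equals about $-0.39$ at $r=4/5$. Hence
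$$\rho'(r)<0\qquad\text{for } r\ge 4/5. \tag{1}$$

### 2.3 RICA and its breakdown value

Let $u$ be a unit vector, and let $V$ be a $p\times d$ matrix whose rows are orthonormal and orthogonal to $u$. For $X\sim P_\varepsilon$ define
$$J_\varepsilon(u,V)=\operatorname{dCor}\big(\psi(u^TX),\psi(VX)\big). \tag{2}$$
When $p=d-1$ this does not depend on $V$, and we write $J_\varepsilon(u)$. RICA works sequentially, and its first component minimizes $J_\varepsilon(u)$. Its joint version minimizes
$$\sum_{k=1}^{d-1}J_\varepsilon(u_k,V_k) \tag{3}$$
over orthogonal matrices with rows $u_1,\dots,u_d$, where $V_k$ consists of the rows after the $k$th.

The largest absolute correlation between $u^TS$ and a source is $\|u\|_\infty$. For $0<\theta<1$ we define the breakdown value
$$\varepsilon_d^*(\theta)=\inf\{\varepsilon:\ \text{for some } H,\ J_\varepsilon \text{ has a minimizer } u \text{ with } \|u\|_\infty\le\theta\}.$$
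A value of $\theta$ near 1 asks for a noticeable error, and a value near 0 asks for complete failure. The order of $\varepsilon_d^*(\theta)$ will turn out not to depend on $\theta$.

## 3 Transforming the remainder

### 3.1 Admissible transforms

We can replace $\psi(VX)$ in (2) by $\Psi_p(VX)$, where $\Psi_p$ maps $\mathbb R^p$ into a Euclidean space of any dimension. We denote the resulting breakdown value by $\varepsilon_d^*(\theta;\Psi)$. A sequence of bounded maps $\Psi=(\Psi_p)$ is called *admissible* if it satisfies three conditions.

- **(T1)** $\|\Psi_p(Ox)-\Psi_p(Ox')\|=\|\Psi_p(x)-\Psi_p(x')\|$ for every orthogonal $O$.
- **(T2)** $\Psi_p(x)\to0$ as $\|x\|\to\infty$.
- **(T3)** There is a constant $L$ such that, after rescaling to $\sup\|\Psi_p\|=1$, each $\Psi_p$ is $L$-Lipschitz and $\mathbb E\|\Psi_p(S_1,\dots,S_p)\|\ge 1/L$.

Condition (T1) makes the basis of the remainder irrelevant, and (T2) is the redescending property. The last part of (T3) says that the regular points are not sent to the origin as well. The rescaling does not affect dCor.

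The bowl transform is admissible. Its Lipschitz constant is bounded, and both its maximal norm and its typical norm are of order $\sqrt p$.

### 3.2 The stretched bowl

Regular remainders lie in a shell of radius $\sqrt p$ and bounded width. Their position across this shell carries information about the sources, but the bowl transform gives it little weight. We therefore widen the shell first:
$$\psi^*(x)=\psi\Big(\Big[1+\tfrac15\tanh\frac{\|x\|^2-p}{\sqrt p}\Big]\,x\Big). \tag{4}$$

The inner map is a radial homeomorphism of $\mathbb R^p$. So $\psi^*$ is bounded, one-to-one, continuous and redescending, and has the same image as $\psi$. In particular, a zero distance correlation still characterizes independence. The Lipschitz constant of $\psi^*$ is $O(\sqrt p)$ and its typical norm is of order $\sqrt p$, so it is admissible too.

## 4 Theoretical analysis

Throughout, (A1) and (A2) hold. Constants may depend on the source distributions and on $\theta$, but not on $d$.

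### 4.1 The breakdown value of RICA

Put $u_0=(1,\dots,1)^T/\sqrt d$ and consider the outlier distribution
$$H_\lambda=\mathcal N\big(0,\ \lambda^2I-(\lambda^2-1)u_0u_0^T\big).$$
Its points are about $\lambda$ times farther from the center than regular points.

**Proposition 1.** *For every $\theta\in(0,1)$ there are $c,C>0$ such that, for all large $d$,*
$$\frac cd\ \le\ \varepsilon_d^*(\theta)\ \le\ \frac Cd .$$
*Moreover, if $\varepsilon=C/d$ and $H=H_\lambda$ with any $\lambda\ge2$, then every minimizer of $J_\varepsilon$ satisfies $\|u\|_\infty\le\theta$.*

Two quantities are in balance here. On clean data, the smallest value of the criterion over $\|u\|_\infty\le\theta$ is of order $d^{-3/2}$. At a true source, the outliers raise the criterion from zero to order $\varepsilon^2\sqrt d$.

### 4.2 What RICA minimizes beyond this level

For $Z\sim H$ define the index
$$\Pi(u)=\frac{\mathcal E\big(\psi(u^TS),\psi(u^TZ)\big)}{\operatorname{dStd}\big(\psi(u^TS)\big)} .$$
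It measures how visible the outliers are in direction $u$, and does not involve the remainder at all.

We call $u$ *balanced* if $\|u\|_\infty\le2/\sqrt d$, or if $u=(e_1+e_2)/\sqrt2$ and $S_1,S_2$ have the same law.

**Proposition 2.** *Let $H$ be $H_\lambda$ or $\mathcal N(0,\lambda^2I)$. Along a sequence of dimensions $d\to\infty$, suppose that $\lambda\to\lambda_\infty\in(1,\infty]$, $d\varepsilon\to\infty$ and $\sqrt d\,\varepsilon\to0$. Fix $\delta>0$. Then, uniformly over $(u,V)$ with $p\ge\delta d$,*
$$J_\varepsilon(u,V)\ \ge\ \gamma\,\varepsilon^2\sqrt p\,\big(\Pi(u)+o(1)\big), \tag{5}$$
*where $\gamma>0$ depends only on $\lambda_\infty$. Equality holds, uniformly, for balanced $u$ that are eigenvectors of the covariance matrix of $H$.*

So a true source loses to any such mixture in which the outliers are less visible. The contamination need not single out any direction for this to happen.

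**Proposition 3.** *Let $H=\mathcal N(0,\lambda^2I)$ and $\varepsilon=C/d$.*

*(a) For all $\theta,\eta\in(0,1)$ there are $\lambda>1$ and $C$ such that the following holds for all large $d$. Every minimizer of $J_\varepsilon$ has $\|u\|_\infty\le\theta$, and every minimizer of the joint criterion (3) has at most $\eta d$ rows with $\|u_k\|_\infty>\theta$.*

*(b) Let all sources have the law $\frac12\mathcal N(-m,1-m^2)+\frac12\mathcal N(m,1-m^2)$, with $m<1$ close enough to 1. There are $\theta<1$, $\lambda_0$ and $C$ such that, for all large $d$ and all $\lambda\ge\lambda_0$, every minimizer of $J_\varepsilon$ has $\|u\|_\infty\le\theta$.*

For far outliers $\psi(u^TZ)$ is close to 0, so $\Pi$ compares the transformed component with a point mass at the origin. This fits the contrast between uniform and double exponential sources in Section 1. Those simulations used small $d$ and a different contamination, so the agreement is only qualitative.

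### 4.3 The best possible transform

**Proposition 4.** *Let $\theta\in(0,1)$.*

*(a) For every admissible $\Psi$ there is a $C$ such that $\varepsilon_d^*(\theta;\Psi)\le C/\sqrt d$ for all large $d$. The outliers that cause this may be taken arbitrarily far away.*

*(b) For the stretched bowl there is a $c>0$ such that $\varepsilon_d^*(\theta;\psi^*)\ge c/\sqrt d$ for all large $d$.*

Thus (4) raises the breakdown value by a factor of order $\sqrt d$, against arbitrary contamination. No admissible transform improves on this order, however large the dimension of its image.

## 5 Discussion

Mapping far outliers to the origin removes them from a sum, but not from a dependence measure. They form a cluster of their own, and in high dimensions a small cluster outweighs the dependence that ICA is looking for.

The remaining factor $1/\sqrt d$ comes from this type of criterion, and not from ICA itself. To see this, maximize
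$$I(u)=\sup_{t\ge t_0}t^{-4}\big|\mathbb E\cos(tu^TX)-e^{-t^2/2}\big|,$$
a truncated form of the Fourier metric of Gabetta et al. (1995). Let $I_0\ge\kappa/24$ be the largest untruncated value among the $d$ sources. On clean data, comparing the products factor by factor gives $I(u)\le I_0\sum u_j^4\le\theta^2I_0$ when $\|u\|_\infty\le\theta$. The best source has $I\ge I_0-O(t_0^2)$. Contamination changes $I$ by at most $2\varepsilon t_0^{-4}$. For a small fixed $t_0$, this index therefore has a breakdown value bounded away from zero in the same setting.

Our results concern population criteria with exact whitening, and the lower bounds concern the first component. We have not computed the constants, nor tested the stretched bowl on finite samples. Because (4) resolves a thin shell, its use in practice would require an accurate estimate of the radius of that shell. Skewed sources and kurtoses of mixed signs remain open. So does the effect of first deleting outliers, as Brys et al. (2005) do for FastICA.

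---

# Supplementary Material

## A Proofs of the propositions in Section 4

### A.1 Notation and tools

Expectations are under $P$ unless indicated otherwise, and $G$ is standard normal. The constants $c,C>0$ may change between lines and do not depend on $d,u,V$. Write
$$Y=u^TS,\qquad R=VS,\qquad a=\|R\|^2/p-1,\qquad w=R^TR'/p .$$
Under $H$ or $P_\varepsilon$, the letters $Y$ and $R$ denote the same projections of the observation. When $p=d-1$ we also use
$$T=\sqrt p\,a,\qquad N=(\|S\|^2-d)/\sqrt p,\qquad\text{so that}\qquad T=N-(Y^2-1)/\sqrt p .$$

**Moments and densities.** Whittle (1960) bounds the $L^r$ norm of a centered linear or quadratic form in $S$ by $C_r$ times the Euclidean norm of its coefficients. Hence $Y$, $N$, $\sqrt p\,a$ and $\sqrt p\,w$ have bounded moments of every order.

For every unit vector $u$, the density of $Y$ is at most $\sqrt2\,b$. This follows from results of Rogozin and Ball; see Rudelson and Vershynin (2015). The laws of $Y$ are thus relatively compact, and all their limits have densities. In particular $c\le\operatorname{dStd}(\psi(Y))\le C$.

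The variables $S_iS_j$ ($i<j$) and $S_j^2-1$ are orthogonal. So Bessel's inequality gives, for any square integrable Hilbert-valued $X$,
$$\|\mathbb E\,X\otimes R\|^2\le\mathbb E\|X\|^2,\qquad \|\mathbb E\,X\otimes RR^T\|^2\le C\,\mathbb E\|X\|^2+2p\,\|\mathbb EX\|^2. \tag{A.1}$$

**Features.** Let $\Phi$ be a Hilbert-valued map with $\langle\Phi(z),\Phi(z')\rangle=\|z\|+\|z'\|-\|z-z'\|$. Then (Lyons, 2013)
$$\operatorname{dCov}(X,W)=\|\operatorname{Cov}(\Phi(X),\Phi(W))\|^2,\qquad \mathcal E(X,Z)=\|\mathbb E\Phi(X)-\mathbb E\Phi(Z)\|^2,$$
where the first norm is the Hilbert–Schmidt norm. Put $\Gamma=\Phi(\psi(Y))-\mathbb E\Phi(\psi(Y))$, which is bounded.

For $\xi\in\mathbb R^2$ let $f_\xi(y)=\cos\xi^T\psi(y)+\sin\xi^T\psi(y)$. A measure $\mu(d\xi)\propto\|\xi\|^{-3}d\xi$ satisfies $\|z\|=\int(1-\cos\xi^Tz)\,\mu(d\xi)$. For scalar $X$ this yields
$$\|\mathbb E\,\Gamma X\|^2=\int\operatorname{Cov}(f_\xi(Y),X)^2\,\mu(d\xi)\ \ge\ c_f\operatorname{Cov}(f(Y),X)^2 . \tag{A.2}$$
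The inequality holds for $f=F\circ\psi$ with $F$ a Schwartz function, by Fourier inversion and Cauchy–Schwarz.

Every $f\in\mathcal D:=C_c^\infty(\mathbb R\setminus\{0\})$ is of this form. Indeed, if $\psi(y)=(z_1,z_2)$ with $y\ne0$, then $y$ has the sign of $z_1$ and
$$\frac{\sqrt{z_2}}{|z_1|}=\frac{e^{2|y|/q_1}-1}{2\sqrt{10}\,|y|}.$$
The right side has a positive derivative in $|y|$. So $\psi$ has a smooth left inverse near $\psi(\operatorname{supp}f)$, and a cutoff gives $F$.

We also note that $f_\xi-1$ lies in the Sobolev space $H^3(\mathbb R)$, because the univariate $\psi$ is $C^3$ and decays exponentially together with its derivatives.

For the remainder we use a second representation. Let $\nu(d\tau)=(4\pi)^{-1/2}\tau^{-3/2}d\tau$ on $(0,\infty)$. Then
$$\|z-z'\|=\sqrt p\int\big(1-e^{-\tau\|z-z'\|^2/p}\big)\,\nu(d\tau).$$
Expanding $e^{2\tau z^Tz'/p}$ shows that, up to an additive constant, $\Phi(W)$ can be taken to have the orthogonal components
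$$p^{1/4}\sqrt{(2\tau/p)^\ell/\ell!}\ \,\Omega_\tau W^{\otimes\ell}\in L^2(\nu),\qquad \ell=0,1,\dots,\qquad \Omega_\tau=e^{-\tau\|W\|^2/p}. \tag{A.3}$$
Thus, under any distribution and for any unit vector $e$,
$$\operatorname{dCov}(\psi(Y),W)\ \ge\ \sum_{\ell\ge0}\frac{2^\ell p^{1/2-\ell}}{\ell!}\int\tau^\ell\,\big\|\mathbb E\,\Gamma\,\Omega_\tau(e^TW)^\ell\big\|^2\,\nu(d\tau). \tag{A.4}$$

For $W=\psi(R)$, the variable $\Omega_\tau$ is a bounded function of $a$. Near $a=0$ this function converges, with all derivatives, to $\exp(-\tau\rho(\sqrt{1+a})^2)$. So for fixed $\tau$,
$$\Omega_\tau=\beta_0+\beta_1a+\beta_2a^2+O(|a|^3), \tag{A.5}$$
where the coefficients converge as $p\to\infty$. The limit of $\beta_1$ is nonzero by (1).

**Mixtures.** Let $\mathcal C_P,\mathcal C_H,\mathcal C_\varepsilon$ be the cross-covariances of two features under $P,H,P_\varepsilon$. Let $\Delta_1,\Delta_2$ be the differences between their means under $H$ and $P$. Then
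$$\mathcal C_\varepsilon=(1-\varepsilon)\mathcal C_P+\varepsilon\,\mathcal C_H+\varepsilon(1-\varepsilon)\,\Delta_1\otimes\Delta_2 . \tag{A.6}$$
Recall that $\|\Phi(z)\|^2=2\|z\|$. For $W=\psi(R)$ or $W=\psi^*(R)$ we obtain, uniformly in $H$,
$$\begin{aligned}
\operatorname{dCov}_\varepsilon(\psi(Y),W)^{1/2}&=\operatorname{dCov}(\psi(Y),W)^{1/2}+O(\varepsilon p^{1/4}),\\
\operatorname{dStd}_\varepsilon(\psi(Y))&=\operatorname{dStd}(\psi(Y))+O(\varepsilon),\\
\operatorname{dStd}_\varepsilon(W)&=\operatorname{dStd}(W)+O(\varepsilon\sqrt p).
\end{aligned}\tag{A.7}$$
The denominators of dCor are positive in all cases below, so the criteria are continuous and have minimizers.

### A.2 Four lemmas on clean data

**Lemma 1.** *Let $f$ differ by a constant from an element of $H^3(\mathbb R)$.*

*(a) $|\operatorname{Cov}(f(Y),\|R\|^2)|\le C_f$.*

*(b) If $p=d-1$, $\|u\|_\infty\to0$ and $\sum u_j^2\kappa_j\to\bar\kappa$, then $\operatorname{Cov}(f(Y),\|R\|^2)\to\frac12\bar\kappa\,\mathbb E[f(G)(G^2-1)]$.*

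*(c) If $u$ is balanced, then $\|\mathbb E\,\Gamma\otimes R\|\le C/d$ and $\big\|\mathbb E\,\Gamma\|R\|^2\big\|\le C$.*

*Proof.* Let $\varphi_j$ and $\varphi_Y$ be the characteristic functions of $S_j$ and $Y$. For $|s|\le1$ we have $\varphi_j(s)\ge1/2$, and $\Lambda_j=\log\varphi_j$ satisfies, uniformly in $j$,
$$\Lambda_j'(s)=-s+O(|s|^3),\qquad 1+\Lambda_j''(s)=\kappa_js^2/2+O(s^4).$$
Put $M(t)=\mathbb E[e^{itY}(SS^T-I)]$, so that $\operatorname{Cov}(e^{itY},\|R\|^2)=\operatorname{tr}(VM(t)V^T)$. The block of $M(t)$ on the indices with $|tu_j|\le1$ equals
$$-\varphi_Y(t)\big[kk^T+\operatorname{diag}\big(1+\Lambda_j''(tu_j)\big)\big],\qquad k_j=\Lambda_j'(tu_j). \tag{A.8}$$

(a) The block (A.8) has nuclear norm at most $Ct^2|\varphi_Y(t)|$. There are at most $t^2$ other indices, and none when $|t|\le1$. So the rest of $M(t)$ has rank at most $2t^2$, and by Bessel's inequality it has bounded Frobenius norm. Hence $|\operatorname{tr}(VM(t)V^T)|\le Ct^2$. Now integrate against $\hat f$, using $\int(1+t^2)|\hat f|<\infty$.

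(b) Here $V^TV=I-uu^T$ and $Vk=V(k+tu)\to0$. So (A.8) gives $\operatorname{tr}(VM(t)V^T)\to-\frac12\bar\kappa t^2e^{-t^2/2}$. This limit equals $\frac12\bar\kappa\,\mathbb E[e^{itG}(G^2-1)]$, and dominated convergence applies.

(c) First let $u=(e_1+e_2)/\sqrt2$. Exchangeability gives $\mathbb E[R\mid Y]=0$. Only the upper left $2\times2$ block of $V^TV$ contributes to $\mathbb E\,\Gamma\|R\|^2$, so both bounds hold.

Now let $\|u\|_\infty\le2/\sqrt d$. For a centered random vector $X$, apply Cauchy–Schwarz and Plancherel's theorem to the density of the vector measure $\mathbb E[X;\,Y\in dy]$. Since $\int\|\Phi(\psi(y))\|^2dy<\infty$, this gives
$$\|\mathbb E\,\Gamma\otimes X\|^2\le C\int\|\mathbb E\,e^{itY}X\|^2\,dt .$$
A unit variance law with density at most $b$ satisfies $|\varphi_j(s)|\le e^{-c\min(s^2,1)}$ (Statulevičius, 1965) and $\int\varphi_j^2\le2\pi b$.

For $|t|\le\sqrt d/2$, all indices belong to the block (A.8), and $\varphi_Y(t)\le e^{-ct^2}$. Therefore
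$$\|\mathbb E\,e^{itY}R\|=\varphi_Y(t)\|V(k+tu)\|\le C|t|^3e^{-ct^2}/d,\qquad |\operatorname{tr}(VM(t)V^T)|\le Ct^2e^{-ct^2}.$$

For $|t|>\sqrt d/2$, each entry of $\mathbb E\,e^{itY}S$ and of $M(t)$ is at most twice a product of all but at most two of the $|\varphi_j(tu_j)|$. At least $3d/16$ indices have $|u_j|\ge1/(2\sqrt d)$, and each of these factors is at most $e^{-c}$. Keep one of them, whose square has integral at most $4\pi b\sqrt d$. This range of $t$ then contributes an exponentially small amount. ∎

**Lemma 2.** *Let $p=d-1$.*

*(a) If $f''$ is bounded and $\omega$ is Lipschitz, then $|\operatorname{Cov}(f(Y),\omega(N))|\le C\|f''\|_\infty\operatorname{Lip}(\omega)\,p^{-1/2}$.*

*(b) If $f\in\mathcal D$ and $\omega',\omega''$ are bounded, then*
$$\operatorname{Cov}(f(Y),\omega(T))=p^{-1/2}\,\mathbb E\omega'(N)\,\operatorname{Cov}(f(Y),\|R\|^2)+O(1/p).$$
*The error depends on $\omega$ only through these two bounds.*

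*Proof.* View $A=\mathbb E[f(Y)\mid S_1^2,\dots,S_d^2]$ and $B=\omega(N)$ as functions of the independent variables $x_j=S_j^2$. Averaging over the sign of $S_j$ shows that $\partial_jA$ is $u_j^2/2$ times an average of values of $f''$. Repeating the argument gives $|\partial_i\partial_jA|\le u_i^2u_j^2\|f''''\|_\infty/4$ for $i\ne j$.

Let $\nabla_j$ subtract the expectation over $x_j$. In $L^2$ we then have
$$\|\nabla_jA\|\le Cu_j^2,\qquad\|\nabla_jB\|\le Cp^{-1/2},$$
and in case (b) also $\|\nabla_i\nabla_jA\|\le Cu_i^2u_j^2$ and $\|\nabla_i\nabla_jB\|\le C/p$.

The Hoeffding decomposition gives $\operatorname{Cov}(A,B)=\sum_{I\neq\emptyset}\mathbb EA_IB_I$. Group the sets $I$ by their smallest element and apply Cauchy–Schwarz. The result is at most $\sum_j\|\nabla_jA\|\|\nabla_jB\|$, which proves (a).

For (b), group the sets with $|I|\ge2$ by their two smallest elements. They contribute $O(1/p)$. For singletons, $B_{\{j\}}=p^{-1/2}\mathbb E\omega'(N)(x_j-1)+O(1/p)$ in $L^2$, and $\|A_{\{j\}}\|\le Cu_j^2$. Hence
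$$\operatorname{Cov}(f(Y),\omega(N))=p^{-1/2}\,\mathbb E\omega'(N)\operatorname{Cov}(f(Y),\|S\|^2)+O(1/p).$$
Finally, $\omega(T)=\omega(N)-p^{-1/2}\omega'(N)(Y^2-1)+O(1/p)$ in $L^2$. Apply (a) to $\omega'$ and the function $(f(y)-\mathbb Ef(Y))(y^2-1)$. It shows that the middle term contributes $-p^{-1/2}\mathbb E\omega'(N)\operatorname{Cov}(f(Y),Y^2)+O(1/p)$. Since $\|R\|^2=\|S\|^2-Y^2$, this proves (b). ∎

**Lemma 3.** *(a) As $p\to\infty$, $\operatorname{dStd}(\psi(R))\to\alpha:=g(1)/\sqrt2$ uniformly. Moreover $\operatorname{dStd}(\psi(R))\ge c$ for all $p\ge1$.*

*(b) If $u$ is balanced, then $\operatorname{dCov}(\psi(Y),\psi(R))\le Cp^{-3/2}$.*

*Proof.* Write $\|\psi(R)-\psi(R')\|=\sqrt p\,D_p(a,a',w)$. With $r=\sqrt{p(1+a)}/q_p$ and $r'$ defined likewise,
$$D_p^2=(1+a)g(r)^2+(1+a')g(r')^2-2g(r)g(r')w+(h(r)-h(r'))^2/p .$$
The random variable $D_p$ is bounded. On a fixed neighborhood of the origin the function $D_p$ is smooth, with derivatives bounded uniformly in $p$. So Taylor's formula holds everywhere with the usual remainder bound. Also $\partial_wD_p(0)\to-\alpha$.

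(a) The quantity $\operatorname{dStd}(\psi(R))$ is the $L^2$ norm of $\sqrt pD_p$ after double centering. Double centering is an orthogonal projection that annihilates $1,a,a'$ and fixes $w$. Expand to first order and use $p\,\mathbb Ew^2=1$. The remainder is $O(p^{-1/2})$, which gives the limit. For bounded $p$ the lower bound follows by compactness, since all limit laws of $R$ have identity covariance.

(b) We have $\operatorname{dCov}=-\sqrt p\,\mathbb E[\langle\Gamma,\Gamma'\rangle D_p]$. Expand $D_p$ to third order. The remainder contributes $O(\sqrt p\cdot p^{-2})$. With $Q_{i\ell}=p^{-\ell/2}\,\mathbb E[a^i\,\Gamma\otimes R^{\otimes\ell}]$, each monomial satisfies
$$\mathbb E\big[\langle\Gamma,\Gamma'\rangle a^ia'^jw^\ell\big]=\langle Q_{i\ell},Q_{j\ell}\rangle .$$
It thus suffices to show that $\|Q_{i\ell}\|\le C/p$ whenever $i+\ell\le3$.

- We have $Q_{00}=0$, and Lemma 1(c) covers $Q_{10}$ and $Q_{01}$.
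- The moments of $a$ cover $Q_{20}$ and $Q_{30}$.
- The first inequality of (A.1) covers $Q_{11}$ and $Q_{21}$.
- The second inequality of (A.1) covers $Q_{02}$ and $Q_{12}$.
- For $Q_{03}$, apply the second inequality to $X=\Gamma R_i$ and sum over $i$. This gives $p^3\|Q_{03}\|^2\le Cp+2p\|\mathbb E\,\Gamma\otimes R\|^2\le Cp$. ∎

**Lemma 4.** *Let $p=d-1$ and $\theta<1$. For all large $d$ and all $u$ with $\|u\|_\infty\le\theta$,*
$$\operatorname{dCov}(\psi(Y),\psi(R))\ge c\,p^{-3/2}.$$

*Proof.* Otherwise $p^{3/2}\operatorname{dCov}\to0$ along a sequence with $d\to\infty$. By passing to a subsequence, assume $\|u\|_\infty\to v\in[0,\theta]$.

*Case $v=0$.* We may assume $\sum u_j^2\kappa_j\to\bar\kappa$, and $\bar\kappa\ne0$ by (A2). Choose $f\in\mathcal D$ with $\mathbb E[f(G)(G^2-1)]\ne0$. By (A.5),
$$p\operatorname{Cov}(f(Y),\Omega_\tau)=\beta_1\operatorname{Cov}(f(Y),\|R\|^2)+\beta_2\operatorname{Cov}(f(Y),T^2)+O(p^{-1/2}).$$
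The second covariance tends to zero, by Lemma 2(a), truncation, and $T-N\to0$. By Lemma 1(b), the left side therefore has a nonzero limit for every $\tau$. Now (A.2), the term $\ell=0$ of (A.4) and Fatou's lemma give a contradiction.

*Case $v>0$.* Let $j$ attain $\|u\|_\infty$, and assume $u_j>0$ by symmetry. Along a subsequence, $S_j$ and $(Y-u_jS_j)/(1-u_j^2)^{1/2}$ converge in law to independent symmetric variables $X_1$ and $X_2$. The kurtosis of $X_1$ is nonzero.

The unit vector $\tilde u=(e_j-u_ju)/(1-u_j^2)^{1/2}$ is orthogonal to $u$. With $\bar v=(1-v^2)^{1/2}$, the pair $(Y,\tilde u^TS)$ converges in law to
$$(Y_1,Y_2)=(vX_1+\bar vX_2,\ \bar vX_1-vX_2).$$
Take $e=(V\tilde u,0)$ in (A.4), so that $e^TW=g(\|R\|/q_p)\,\tilde u^TS$. Both $g(\|R\|/q_p)$ and $\Omega_\tau$ tend in probability to positive constants. The terms $\ell=1,2$, together with (A.2) and Fatou's lemma, force
$$\operatorname{Cov}(f(Y_1),Y_2)=\operatorname{Cov}(f(Y_1),Y_2^2)=0\qquad\text{for all } f\in\mathcal D .$$
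As $Y_1$ has a density, $\mathbb E[Y_2\mid Y_1]=0$ and $\mathbb E[Y_2^2\mid Y_1]=1$.

We finish by a classical argument (see Kagan et al., 1973). Let $\Lambda_1,\Lambda_2$ now denote the log characteristic functions of $X_1,X_2$ near zero. The first identity gives $\bar v\Lambda_1'(vt)=v\Lambda_2'(\bar vt)$, and hence $\Lambda_1''(vt)=\Lambda_2''(\bar vt)$. The second then gives $\bar v^2\Lambda_1''(vt)+v^2\Lambda_2''(\bar vt)=-1$. So $\Lambda_1''=-1$ near zero, and $X_1$ has zero kurtosis. This is a contradiction. ∎

### A.3 Proof of Proposition 2

Put $\rho_1=\rho(1)$, $\rho_2=\rho(\lambda_\infty)$ and
$$\beta=2\sqrt{\rho_1^2+\rho_2^2}-\sqrt2\,(\rho_1+\rho_2)=\int\big(e^{-\tau\rho_2^2}-e^{-\tau\rho_1^2}\big)^2\,\nu(d\tau).$$
By (1) we have $\rho_1\ne\rho_2$, so $\beta>0$. We prove (5) with $\gamma=\beta/\alpha$. By (A.7) and Lemma 3(a), the denominator of $J_\varepsilon$ is $\alpha\operatorname{dStd}(\psi(Y))+o(1)$.

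To obtain uniformity, take an arbitrary sequence $(u,V)$. Pass to a subsequence along which the laws of $\psi(Y)$ under $P$ and under $H$ converge. Their energy distance converges to that of the limits, say $\mathcal E_\infty$.

Under $H$, the covariance matrix of $R/\lambda$ has all eigenvalues equal to 1, except at most one that lies in $[0,1]$. So $\|\psi(R)\|/\sqrt p$ tends in probability to $\rho_2$ under $H$, and to $\rho_1$ under $P$. The cosine of the angle between two independent remainders tends to zero, whichever of the two laws they come from. In (A.6) we therefore have
$$\|\Delta_1\|^2\to\mathcal E_\infty,\qquad\|\Delta_2\|^2/\sqrt p\to\beta .$$

*Lower bound.* Fix $\xi$ and $\tau$. By (A.5) and Lemma 1(a), $\operatorname{Cov}_P(f_\xi(Y),\Omega_\tau)=O(1/p)=o(\varepsilon)$. Under $H$ the variable $\Omega_\tau$ tends to a constant, so $\operatorname{Cov}_H(f_\xi(Y),\Omega_\tau)\to0$. Hence (A.6) gives
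$$\varepsilon^{-1}\operatorname{Cov}_\varepsilon(f_\xi(Y),\Omega_\tau)\ \to\ \lim\big(\mathbb E_Hf_\xi(Y)-\mathbb E_Pf_\xi(Y)\big)\,\big(e^{-\tau\rho_2^2}-e^{-\tau\rho_1^2}\big).$$
The square of this limit has integral $\mathcal E_\infty\beta$ with respect to $\mu\otimes\nu$. By (A.2), the term $\ell=0$ of (A.4) and Fatou's lemma,
$$\liminf\ \operatorname{dCov}_\varepsilon/(\varepsilon^2\sqrt p)\ge\beta\,\mathcal E_\infty .$$

*Equality.* If $u$ is an eigenvector, then $Y$ and $R$ are independent under $H$, so $\mathcal C_H=0$. If $u$ is also balanced, Lemma 3(b) gives $\|\mathcal C_P\|=O(p^{-3/4})=o(\varepsilon p^{1/4})$. Then (A.6) yields $\operatorname{dCov}_\varepsilon/(\varepsilon^2\sqrt p)\to\beta\,\mathcal E_\infty$. ∎

### A.4 Proof of Proposition 1

*Lower bound.* Let $\varepsilon\le c_1/d$ with $c_1\le 1$, and let $H$ be arbitrary. By (A.7) and Lemma 3(a), the denominator of $J_\varepsilon(u)$ lies between two positive constants.

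At $u=e_1$ the clean distance covariance is zero, so $\operatorname{dCov}_\varepsilon^{1/2}\le Cc_1p^{-3/4}$. For $\|u\|_\infty\le\theta$, Lemma 4 gives $\operatorname{dCov}_\varepsilon^{1/2}\ge(c-Cc_1)p^{-3/4}$. When $c_1$ is small, no such $u$ can be a minimizer.

*Upper bound.* We first note that
$$c_\theta:=\inf\left\{\frac{\mathcal E(\psi(u^TS),\psi(\sigma G))}{\operatorname{dStd}(\psi(u^TS))}:\ d\ge1,\ \|u\|_\infty\ge\theta,\ \sigma\ge1\right\}>0. \tag{A.9}$$
Indeed, every limit law of such $u^TS$ has a density, and its kurtosis is at least $\kappa\theta^4$ in absolute value. Since $\psi$ is one-to-one, its image under $\psi$ differs from the law of every $\psi(\sigma G)$. It also differs from the point mass at 0, which is their limit as $\sigma\to\infty$. Compactness gives (A.9).

For $H=H_\lambda$, the vector $u_0$ is a balanced eigenvector and $u_0^TZ$ is standard normal. So $\Pi(u_0)\to0$ by the central limit theorem. By Proposition 2 and (A.9), along any sequence as in that proposition, all minimizers eventually satisfy $\|u\|_\infty<\theta$.

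It remains to pass to a fixed constant $C$. Suppose that no $C$ works. For each integer $n$ we can then pick $d_n\ge n^4$ and $\lambda_n\ge2$ for which the conclusion fails at $\varepsilon=n/d_n$. This sequence has $d\varepsilon\to\infty$ and $\sqrt d\,\varepsilon\to0$, and a subsequence of $\lambda_n$ converges in $[2,\infty]$. That contradicts the previous paragraph. ∎

### A.5 Proof of Proposition 3

By the last step of Section A.4, it suffices to prove the conclusions along sequences as in Proposition 2. Every $u$ is now an eigenvector.

(a) Uniformly over $\|u\|_\infty\le2/\sqrt d$, the index $\Pi(u)$ tends to
$$\pi_\lambda=\mathcal E(\psi(G),\psi(\lambda G'))/\operatorname{dStd}(\psi(G)).$$
Choose $\lambda>1$ so close to 1 that $\pi_\lambda<\frac12(\eta/2)^{3/2}c_\theta$. The claim on $J_\varepsilon(u)$ then follows as in Section A.4.

For the joint criterion, suppose an orthogonal matrix has more than $\eta d$ rows with $\|u_k\|_\infty>\theta$. At least $\eta d/2-1$ of them have $d-k\ge\eta d/2$. By (5) and (A.9), its criterion is at least
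$$\gamma\,\varepsilon^2d^{3/2}\big((\eta/2)^{3/2}c_\theta+o(1)\big).$$

We compare this with a block diagonal matrix. Its first block is the orthogonal Hartley matrix of size $n=d-\lceil\delta d\rceil$, with entries $n^{-1/2}(\cos(2\pi jk/n)+\sin(2\pi jk/n))$. Its second block is the identity.

For $\delta<1/4$ the first $n$ rows are balanced and have $p\ge\delta d$. Together they contribute at most $\gamma\varepsilon^2d^{3/2}(\pi_\lambda+o(1))$. The other rows have clean distance covariance zero. By (A.7) and Lemma 3(a), they contribute at most $C\varepsilon^2(\delta d)^{3/2}$. For small $\delta$ this matrix has the smaller criterion, so the first matrix is not a minimizer.

(b) Put $\Pi_\infty(X)=\mathcal E(\psi(X),0)/\operatorname{dStd}(\psi(X))$, and first consider the limiting case $m=1$.

A source then takes the values $\pm1$, with images $(\pm x,z)$ where $x>0$. Here $\operatorname{dStd}=x$ and $\mathcal E=2\sqrt{x^2+z^2}-x\ge x$. So $\Pi_\infty(S_1)\ge1$.

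The image of $(S_1+S_2)/\sqrt2$ has mass $1/2$ at the origin and mass $1/4$ at each of two points, which we again call $(\pm x,z)$. Now $\mathcal E=\frac12\sqrt{x^2+z^2}-\frac x4$. Minus the doubly centered distance has two nonzero eigenvalues: $\mathcal E$, for the even centered function, and $x/2$, for the odd one. Hence
$$\Pi_\infty\big((S_1+S_2)/\sqrt2\big)=\mathcal E\big/\sqrt{\mathcal E^2+x^2/4}<1 .$$

By weak continuity, the strict inequality between the two indices persists for $m$ near 1. If $\|u\|_\infty\ge\theta$, then $u^TS$ lies within $\sqrt{2-2\theta}$ in $L^2$ of some $\pm S_j$. Also $\psi(\lambda G)\to0$ as $\lambda\to\infty$. So for $\theta$ near 1 and all large $\lambda$,
$$\inf_{\|u\|_\infty\ge\theta}\Pi(u)\ \ge\ \Pi\big((e_1+e_2)/\sqrt2\big)+c .$$
Proposition 2 completes the proof. ∎

### A.6 Proof of Proposition 4(a)

Let $p=d-1$ and rescale as in (T3). Put $W=\Psi_p(R)$ and $K(x,x')=\langle\Phi(\Psi_p(x)),\Phi(\Psi_p(x'))\rangle$. This kernel is positive definite, bounded by 2, and $2L$-Lipschitz in each argument. It is orthogonally invariant by (T1) and (T2).

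*Step 1: expansion of the kernel.* Schoenberg (1942) showed that a continuous invariant positive definite kernel on the sphere has the form $\sum c_\ell P_\ell(t)$, with $c_\ell\ge0$ summable. Here $t$ is the cosine of the angle, and the $P_\ell$ are the Gegenbauer polynomials with $P_\ell(1)=1$. Apply this to the kernels $\sum_{i,j}b_ib_jK(r_i\,\cdot\,,r_j\,\cdot)$ and polarize. We obtain
$$K(x,x')=\sum_\ell K_\ell(\|x\|,\|x'\|)P_\ell(t),$$
with positive definite kernels $K_\ell$ satisfying $\sum_\ell|K_\ell|\le2$.

Laplace's formula reads $P_\ell(t)=\mathbb E(t+i\sqrt{1-t^2}\,\zeta)^\ell$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. So $|P_\ell(t)|\le t^2+1/(p-1)$ for $\ell\ge2$, and
$$K=K_0+K_1t+O(t^2+1/p). \tag{A.10}$$
For the pair $R,R'$ we have $\mathbb Et^2\le C/p$, since $\Pr(\|R\|^2<p/2)\le C/p$. Also $K_0(r,r')=\mathbb EK(r\Theta,r'\Theta')$ for independent uniform unit vectors $\Theta,\Theta'$. This formula defines a Lipschitz function on $\mathbb R^2$.

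*Step 2: quantities that hardly depend on $u$.* In $L^2$ we have $\|R\|=\sqrt p+N/2+O(p^{-1/2})$. Therefore
$$K(R,R')=K_0(\sqrt p+N/2,\sqrt p+N'/2)+O(p^{-1/2})$$
in $L^2$, and the main term does not involve $u$. Double centering gives
$$\operatorname{dStd}(W)=\sigma_d+O(p^{-1/2}),$$
with $\sigma_d$ independent of $u$.

Likewise, $\|\mathbb E\Phi(W)\|^2=\mathbb EK(R,R')$ varies by $O(p^{-1/2})$ with $u$. At $u=e_d$, use the component $\ell=0$ of (A.3) with the scale $p$ replaced by 1. By (T3) and concavity,
$$\|\mathbb E\Phi(W)\|^2\ge\int\big(1-\mathbb Ee^{-\tau\|W\|^2}\big)^2\nu(d\tau)\ge L^{-4}\int(1-e^{-\tau})^2\nu(d\tau).$$
Hence $\|\mathbb E\Phi(W)\|^2\ge c$ for all $u$ when $d$ is large.

*Step 3: a mixture with little dependence.* Fix $k>\theta^{-2}$ and let $\bar u=k^{-1/2}(e_1+\dots+e_k)$. We claim that at $u=\bar u$,
$$\operatorname{dCov}(\psi(Y),W)=\mathbb E[\langle\Gamma,\Gamma'\rangle K(R,R')]\le C/p. \tag{A.11}$$
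The error term in (A.10) contributes $O(1/p)$. For $\ell=0,1$ write $K_\ell(r,r')=\langle\chi_\ell(r),\chi_\ell(r')\rangle$ with bounded $\chi_\ell$.

The term $\ell=1$ contributes the squared norm of $\mathbb E[\Gamma\otimes\chi_1(\|R\|)\otimes R/\|R\|]$. This is $O(1/p)$, by (A.1) on the event $\|R\|^2\ge p/2$ and the trivial bound on its complement.

The term $\ell=0$ contributes the squared norm of $\mathbb E[\Gamma\otimes\chi_0(\|R\|)]$. Here $\|R\|^2=x+\sum_{j>k}S_j^2$, where $x=\sum_{j\le k}S_j^2-Y^2$. We use Theorem 1.1 of Bobkov et al. (2014). It concerns independent summands whose relative entropies to the matching normal laws are uniformly bounded. It states that the total variation distance of their sum to the matching normal law is at most a constant times the third Lyapunov ratio.

This applies to the $S_j^2$. By (A1) their variances are bounded above and below, and their differential entropies, which equal that of $|S_j|$ plus $\mathbb E\log(2|S_j|)$, are bounded below. So, given $S_1,\dots,S_k$, the law of $\|R\|^2$ is within $C(1+x)/\sqrt p$ in total variation of a fixed normal law. Since $\mathbb E\Gamma=0$, the norm in question is $O(p^{-1/2})$. This proves (A.11).

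*Step 4: the contamination.* Let $H$ be the law of $\bar Y\bar u+\lambda\bar Z$. Here $\bar Y$ has the law of $\bar u^TS$, and $\bar Z$ is an independent standard normal vector in $\bar u^\perp$. Let $p^{-1/2}\le\varepsilon\le1/2$.

For fixed $d$, let $\lambda\to\infty$. Under $H$ we then have $W\to0$ in probability, uniformly in $u$. Also $\psi(Y)\to0$, uniformly over $\|u\|_\infty\ge\theta$, because these $u$ stay away from $\pm\bar u$. The bounds below hold for all sufficiently large $\lambda$.

Apply (A.6) to the covariance of $\Phi(W)$ with itself. Its three terms are positive semidefinite, so the norm of their sum is at least the norm of each. With Step 2 we get, for all $u$,
$$c(\sigma_d+\varepsilon)\le\operatorname{dStd}_\varepsilon(W)\le C(\sigma_d+\varepsilon).$$
In the same way $c\le\operatorname{dStd}_\varepsilon(\psi(Y))\le C$.

At $u=\bar u$ we have $\mathcal C_H=0$ and $\Delta_1=0$. So (A.6) and (A.11) give
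$$J_\varepsilon(\bar u)\le\frac{C}{p\,(\sigma_d+\varepsilon)} .$$

Now let $\|u\|_\infty\ge\theta$. Take $f=\exp(-\|\psi\|^2)$ and $\omega(r)=\mathbb E_PK_0(r,\|R\|)$. Then $\omega(\|x\|)$ is the inner product of $\Phi(\Psi_p(x))$ with the vector $\mathbb E_P\Phi(\Psi_p(\|R\|\Theta))$, whose norm is at most $\sqrt2$. By (A.2),
$$|\operatorname{Cov}_\varepsilon(f(Y),\omega(\|R\|))|\le C\operatorname{dCov}_\varepsilon^{1/2}.$$

Under $P$ this covariance is $O(p^{-1/2})$, by Lemma 2(a) and the expansion of $\|R\|$ in Step 2. Moreover $\mathbb E_Pf(Y)\le1-c$ by compactness, and $\mathbb E_P\omega(\|R\|)\ge c$ by Step 2. Under $H$ the pair $(f(Y),\omega(\|R\|))$ tends to $(1,0)$. So (A.6) yields
$$J_\varepsilon(u)\ge\frac{(c\varepsilon-Cp^{-1/2})_+^2}{C(\sigma_d+\varepsilon)} .$$
For $\varepsilon=C_1/\sqrt d$ with $C_1$ large, this exceeds $J_\varepsilon(\bar u)$. Hence every minimizer has $\|u\|_\infty<\theta$. ∎

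### A.7 Proof of Proposition 4(b)

Let $p=d-1$, $W=\psi^*(R)$ and $\|u\|_\infty\le\theta$.

*Step 1: one test function for all $u$.* A direct computation gives
$$\operatorname{Cov}(Y^2,\|R\|^2)=\sum_j\kappa_ju_j^2(1-u_j^2),$$
which by (A2) is at least $\kappa(1-\theta^2)$ in absolute value.

Take $f(y)=y^2\zeta(y)$. Here $\zeta\in\mathcal D$ equals 1 on $\eta\le|y|\le1/\eta$ and satisfies $|y^i\zeta^{(i)}(y)|\le C$ for $i\le2$. The difference $f_1(y)=y^2-f(y)$ obeys
$$|f_1(y)|\le C\eta^2(1+y^4),\qquad|f_1''(y)|\le C\big(\mathbf 1_{|y|\le\eta}+\eta^2y^2\big).$$
The first bound gives $\operatorname{Cov}(f_1(Y),Y^2)=O(\eta)$. Next put $Y_j=Y-u_jS_j$. Taylor's formula and symmetry give
$$\operatorname{Cov}(f_1(Y),S_j^2)=u_j^2\int_0^1(1-s)\,\mathbb E\big[S_j^2(S_j^2-1)f_1''(Y_j+su_jS_j)\big]\,ds .$$
The density of $Y_j$ is at most $\sqrt2\,b/\sqrt{1-\theta^2}$, so this is $O(\eta u_j^2)$. Summing over $j$ and fixing a small $\eta$, we obtain
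$$|\operatorname{Cov}(f(Y),\|R\|^2)|\ge\kappa(1-\theta^2)/2 . \tag{A.12}$$

*Step 2: the radial feature.* The squared norm of $\psi(x)$ equals $q_p^2\rho(r)^2+h(r)^2$. For $W=\psi^*(R)$ the relevant argument is
$$r^2=(p/q_p^2)\big(1+\tfrac15\tanh T\big)^2(1+T/\sqrt p).$$
This expression has bounded first and second derivatives in $T$. As functions of $r^2$, extended by zero to negative arguments, $\rho(r)^2$ and $h(r)^2$ also have two bounded derivatives.

Hence $\Omega_\tau=\omega_{p,\tau}(T)$, where $\omega_{p,\tau}'$ and $\omega_{p,\tau}''$ are bounded uniformly in $p$ and $\tau\in[1,2]$. These functions and their first derivatives converge, locally uniformly, to
$$\omega_\tau(s)=\exp\big(-\tau\rho(1+\tfrac15\tanh s)^2\big)$$
and its derivative. By (1) we have $\omega_\tau'>0$. Since $N$ is tight, $\mathbb E\omega_{p,\tau}'(N)\ge c$ for large $d$ and all $\tau\in[1,2]$.

Lemma 2(b) and (A.12) now give $|\operatorname{Cov}(f(Y),\Omega_\tau)|\ge cp^{-1/2}$ for these $\tau$. By (A.2) and (A.4),
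$$\operatorname{dCov}(\psi(Y),W)\ge c\,p^{-1/2}. \tag{A.13}$$

*Step 3: conclusion.* For every unit vector $u$, the variable $T$ is asymptotically normal, with variance bounded above and below. Since the $\omega_\tau$ are strictly increasing, $\operatorname{Cov}(\Omega_\tau,\Omega_{\tau'})\ge c$ for $\tau,\tau'\in[1,2]$ and large $d$. The component $\ell=0$ of (A.3) then gives $\operatorname{dStd}(W)\ge c\sqrt p$, and boundedness gives $\operatorname{dStd}(W)\le C\sqrt p$.

Let $\varepsilon\le c_1/\sqrt d$ with $c_1\le1$, and let $H$ be arbitrary. By (A.7), the denominator of the criterion lies between $c\sqrt p$ and $C\sqrt p$ for all $u$. At $u=e_1$ we have $\operatorname{dCov}_\varepsilon^{1/2}\le Cc_1p^{-1/4}$. For $\|u\|_\infty\le\theta$, (A.13) gives $\operatorname{dCov}_\varepsilon^{1/2}\ge(c-Cc_1)p^{-1/4}$. When $c_1$ is small, no such $u$ can be a minimizer. ∎
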